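\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{assmp}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\SW}{\Sigma_{\mathcal{W}}}
\newcommand{\gop}{\gamma_{\mathsf{op}}}
\newcommand{\deff}{d_{\mathsf{eff}}}
\newcommand{\e}{\varepsilon}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathsf{op}}}
\newcommand{\fro}[1]{\lVert #1\rVert_{F}}
\newcommand{\Lp}[2]{\lVert #1\rVert_{L^{#2}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{\mathsf{tr}}

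\begin{document}
\title[A Scalar Proof of CLT-Optimal Error Bounds]{A Scalar Proof of
CLT-Optimal Error Bounds for Linear System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou and Tu recently gave finite-sample bounds for least-squares
identification of a linear dynamical system that match the rate of the
central limit theorem (CLT) in Frobenius norm, and match it up to $\log^2 d$
in operator norm. We give a short proof from the scalar Bernstein inequality
and two Gaussian integrals. One argument covers both stable systems and many
trajectories. It also removes the factor $\log^2 d$ and one of the three noise
assumptions. For stable systems, we show that the original bounds are false
as printed, because of a dropped square in a higher-order term, and we prove
a stronger form of the corrected bounds.
\end{abstract}

\maketitle

\section{Introduction}

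How accurately does ordinary least squares (OLS) recover the transition
matrix of a $d$-dimensional linear dynamical system? In the limit of infinite
data, the CLT answers this question for each problem instance. Zhou and
Tu~\cite{ZT} observed that the known finite-sample bounds can exceed this
answer by a factor of $d$. Their main results \cite[Theorems 3.1 and 3.2]{ZT}
address this gap in Frobenius norm, and up to $\log^2 d$ in operator norm, for
stable systems and for data consisting of many trajectories.

Their proof draws on several substantial tools. The leading term requires a
noncommutative Burkholder inequality. The remainder requires two
Hanson--Wright inequalities, a covering argument, a self-normalized martingale
bound, and the smallest-eigenvalue estimates of \cite{TFS}.

We show that none of these tools is needed. Testing a random matrix against
two Gaussian vectors bounds its operator norm by a moment of a single bilinear
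form. After cutting time into blocks, the forms we need are handled by
Bernstein's inequality for independent real random variables. The inverse of
the empirical covariance is controlled by evaluating one Gaussian integral in
two ways. Apart from textbook facts, the proof is self-contained.

The simpler argument also gives more. The operator norm bound has no
logarithmic factor, which answers a question in \cite[Section 5]{ZT}, and the
number of trajectories no longer has to grow with their length. The noise need
not have independent coordinates or satisfy a log-Sobolev inequality.

One qualification is necessary. We recover the many-trajectories statements of
\cite{ZT} as printed. The printed statements for stable systems are false: a
stability parameter $J$ appears in the remainder where the argument of
\cite{ZT} produces $J^2$. We give a counterexample, and prove the statements
with $J$ replaced by a quantity that is at most $3J^2$, under the original
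sample size conditions.

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:main} states
the results. Section~\ref{sec:proof} derives the two theorems from three
lemmas, and Section~\ref{sec:conc} concludes. The lemmas are proved in
Appendices~\ref{app:gauss} and~\ref{app:scalar}. Appendix~\ref{app:lower}
contains the counterexample, which the upper bounds do not use.

\subsection{Related Work}

Finite-sample analyses of OLS for linear systems include \cite{SMTJR,JP} for
one trajectory and \cite{TFS} for many. The closest work is \cite{ZT}, and we
know of no other proof of its bounds. From it we take the expansion of the
error around the population covariance, the exact computation of the leading
Frobenius term, and the burn-in time $\kappa$ with its Gramian comparison. We
reprove what we use. The small-ball assumption is due to \cite{TFS}.

Our tools also have precedents. Lemma~\ref{lem:test} is a weighted matrix form
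of the classical comparison between weak and strong Euclidean moments by
rotational averaging; see \cite{LN} and its references. Gaussian smoothing is
used in PAC-Bayes form to obtain effective-rank bounds in \cite{Zh}, and
smallest-eigenvalue bounds are obtained by PAC-Bayes arguments in
\cite{Ol,Mo,TFS}. We replace the latter by a variant of the formula that
normalizes the angular Gaussian distribution~\cite{Ty}. Blocking goes back to
Bernstein and is applied to dependent regression in \cite{ZTPM}. The
Cauchy--Schwarz step \eqref{eq:mgf} is a standard decoupling device
(cf.~\cite{dlP}). Finally, the counterexample exploits the bias of OLS in
vector autoregressions, which is known to grow with the
dimension~\cite{YK,AHT}.

\section{Background and Problem Statement}\label{sec:setup}

The data are $m$ independent trajectories $(x_t^{(i)})_{t=1}^{T+1}$ of the
system
\[
x_{t+1}=Ax_t+w_t\in\R^d,\qquad x_0=0,
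\]
where the $w_t$ are i.i.d.\ and centered, with covariance $\SW\succ0$. Put
$n:=mT$. The error of the OLS estimator $\hat A$ is
\[
\Delta:=\hat A-A=\Big(\sum_{i,t}w_t^{(i)}x_t^{(i)\T}\Big)
\Big(\sum_{i,t}x_t^{(i)}x_t^{(i)\T}\Big)^{-1},
\]
with sums over $1\le i\le m$ and $1\le t\le T$. Define
\[
\Sigma_t:=\sum_{j=0}^{t-1}A^j\SW(A^j)^\T,\qquad
\Gamma_T:=\frac1T\sum_{t=1}^T\Sigma_t,\qquad
\varphi_T:=\frac{\op{\SW}}{\lambda_{\min}(\Gamma_T)}.
\]
For stable $A$, we write $\Sigma_\infty$ and $\varphi_\infty$ for the limits.
The Euclidean norm is $|\cdot|$. For a random scalar, vector or matrix $Y$, we
set $\Lp{Y}{p}:=(\E\op{Y}^p)^{1/p}$.

\subsection{Asymptotic Rates}

The squared errors predicted by the CLT are \cite[Section 2]{ZT}
\[
\gamma_F:=\frac{\Tr(\SW)\Tr(\Gamma_T^{-1})}{n},\qquad
\gop:=\frac{\op{\SW}\Tr(\Gamma_T^{-1})+\Tr(\SW)\op{\Gamma_T^{-1}}}{n},
\]
the second up to a constant factor. In terms of the sum of effective ranks
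\[
\deff:=\frac{\Tr(\SW)}{\op{\SW}}+\frac{\Tr(\Gamma_T^{-1})}{\op{\Gamma_T^{-1}}}
\in[2,2d],
\]
we have
\begin{equation}\label{eq:rates}
\gop=\varphi_T\deff/n,\qquad \gamma_F\le d\,\gop .
\end{equation}

\subsection{Assumptions for Non-Asymptotic Analysis}

Let $\calF_t:=\sigma(w_0,\dots,w_{t-1})$. We keep Assumptions 2.2 and 2.4 of
\cite{ZT}, and drop its Assumption 2.3.

\begin{assmp}[Sub-Gaussian noise]\label{as:sg}
The whitened noise $\xi_t:=\SW^{-1/2}w_t$ satisfies
$\E e^{\ip{v}{\xi_t}}\le e^{\nu^2|v|^2/2}$ for all $v\in\R^d$.
(This forces $\nu\ge1$.)
\end{assmp}

\begin{assmp}[Trajectory small-ball]\label{as:sb}
There are $c\ge1$ and $\alpha\in(0,1]$ such that, for all integers $j,k\ge1$
with $jk\le T$, all $v\neq0$ and all $\e>0$,
\[
\Pr\Big(\frac1k\sum_{t=(j-1)k+1}^{jk}\ip{v}{x_t}^2\le\e\,v^\T\Gamma_kv
\Bigm|\calF_{(j-1)k}\Big)\le(c\e)^\alpha\quad\text{a.s.}
\]
\end{assmp}

As is implicit in \cite{ZT}, we regard $c$ and $\alpha$ as fixed. Constants
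written $C$ or hidden in $\lesssim$ may depend on them, and on nothing
else.\footnote{This dependence cannot be avoided. Take $d=T=1$ and let the
noise be an equal mixture of $\mathsf N(0,\delta^2)$ and
$\mathsf N(0,2-\delta^2)$. Then one may take $\nu^2=2$, but
$\E\Delta^2\ge2^{-m}/(m\delta^2)$.}

Call $A$ \emph{$(M,\rho)$-strictly-stable}, where $\rho\in(0,1)$, if
$\op{A^j}\le M\rho^j$ for all $j\ge0$. In that case set
\[
H:=\frac{M^2\varphi_\infty}{1-\rho^2},\qquad
\kappa:=2\Big\lceil\frac{\log(2H)}{2\log(1/\rho)}\Big\rceil,\qquad
J:=\frac{M\sqrt{\varphi_\infty}}{1-\rho}.
\]
Here $\kappa$ is the burn-in time $\kappa(A)$ of \cite{ZT}. Summing a
geometric series gives $\Sigma_\infty-\Sigma_j\preceq H\rho^{2j}\Sigma_\infty$,
and $j=0$ shows that $H\ge1$. Since $\rho^\kappa\le1/(2H)$,
\begin{equation}\label{eq:tail}
\Sigma_\infty-\Sigma_{h\kappa/2}\preceq2^{-h}\Sigma_\infty,
\qquad h=0,1,2,\dots
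\end{equation}
As $\Sigma_t$ is nondecreasing, the case $h=1$ yields
\begin{equation}\label{eq:gram}
\tfrac14\Sigma_\infty\preceq\Gamma_\kappa\preceq\Gamma_T\preceq\Sigma_\infty
\qquad\text{for }T\ge\kappa.
\end{equation}
Finally, $\log(2H)\le H$ and $\log(1/\rho)\ge1-\rho$ give
\begin{equation}\label{eq:kJ}
\kappa\le2+H/(1-\rho)\le3J^2 .
\end{equation}

\section{Main Results}\label{sec:main}

The two regimes differ only in the choice of a block length $k$, and in the
resulting scale $\calR$ of the remainder.
\begin{enumerate}[label=(\roman*),leftmargin=30pt]
\item \underline{Many trajectories:} $A$ is arbitrary. Set $k:=T$ and
$\calR:=\varphi_T/(m^2T)$.
\item \underline{Stable dynamics:} $A$ is $(M,\rho)$-strictly-stable and
$T\ge\kappa$. Set $k:=\kappa$ and $\calR:=\varphi_\infty\kappa/(mT)^2$.
\end{enumerate}
In both regimes, define
\[
N:=\frac{n}{k},\qquad \eta:=\frac{\nu^6d^2}{N\deff}.
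\]
The condition $N\gtrsim d$ below reads $m\gtrsim d$ in (i), and
$mT\gtrsim\kappa d$ in (ii).

\begin{thm}[Frobenius norm]\label{thm:F}
In either regime, let Assumptions~\ref{as:sg} and~\ref{as:sb} hold and let
$N\ge68d/\alpha$. Then
$\big|(\E\fro{\Delta}^2)^{1/2}-\sqrt{\gamma_F}\big|\lesssim\sqrt{\eta\gamma_F}$.
In particular, for every $q>0$,
\begin{equation}\label{eq:F}
\E\fro{\Delta}^2\le(1+q)\gamma_F+(1+q^{-1})\,C\nu^6d^3\calR .
\end{equation}
\end{thm}

\begin{thm}[Operator norm]\label{thm:op}
Under the same hypotheses, $\E\op{\Delta}^2\lesssim(1+\eta)\gop$. In
particular,
\begin{equation}\label{eq:op}
\E\op{\Delta}^2\lesssim\gop+\nu^6d^2\calR .
\end{equation}
\end{thm}

The displayed bounds follow from the first assertions, because
\eqref{eq:rates} and \eqref{eq:gram} give $\eta\gop\le4\nu^6d^2\calR$ and
$\eta\gamma_F\le4\nu^6d^3\calR$. Both CLT rates are thus reached once
$N\gtrsim\nu^6d^2/\deff$.

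We now compare with \cite{ZT}. In regime (i), \eqref{eq:F} is
\cite[Theorem 3.1(i)]{ZT}. The bound \eqref{eq:op} implies
\cite[Theorem 3.2(i)]{ZT}, which has $\log^2(d)(\gop+\mathcal E)$ in place of
$\gop$ for a further term $\mathcal E\ge0$, and assumes $d\ge8$ and
$m\gtrsim\nu^4d$.

In regime (ii), the statements of \cite{ZT} assume
$mT\gtrsim\max\{\kappa,J\}d$ for the Frobenius norm, and $d\ge8$ and
$mT\gtrsim\max\{\kappa,\nu^4J\}d$ for the operator norm. They again have
$\log^2(d)(\gop+\mathcal E)$ in place of $\gop$, where now
\begin{equation}\label{eq:E}
0\le\mathcal E\le\nu^4\log^2(d)\,n^{-1+2/\log d}\,\gamma_F .
\end{equation}
They also have $J$ in place of $\kappa$ in $\calR$. This first power of $J$
comes from the proof of \cite[Lemma 4.3]{ZT} (Appendix B.1, Case 2), where a
bound on the norm of a Toeplitz matrix is substituted for its squared norm.
Restoring the square turns $J$ into $J^2$. By \eqref{eq:kJ}, our theorems imply
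the corrected statements. They imply the printed ones whenever
$\kappa\lesssim J$. The next result shows that a correction is needed in
general, and that our remainder is attained.

\begin{prop}\label{prop:lower}
There is a family of stable systems with Gaussian noise and $\deff\le4$,
covering every even dimension $d$, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=30pt]
\item For a suitable $T$ and all $m\ge Cd$, we have
$\E\fro{\Delta}^2\gtrsim(d^2/m)\gamma_F$ and
$\E\op{\Delta}^2\gtrsim(d^2/m)\gop$.
\item Theorems 3.1(ii) and 3.2(ii) of \cite{ZT}, as printed, fail on this
family for every choice of their universal constants.
\end{enumerate}
\end{prop}

\section{Proofs: Key Decomposition and Technical Tools}\label{sec:proof}

Let $B:=\SW^{1/2}$, $D:=\Gamma_T^{-1/2}$ and $z_t:=Dx_t$, and define
\[
Z:=\frac1{\sqrt n}\sum_{i,t}\xi_t^{(i)}z_t^{(i)\T},\qquad
S:=\frac1n\sum_{i,t}z_t^{(i)}z_t^{(i)\T}.
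\]
Then $\E Z=0$ and $\E S=I$. As in \cite{ZT}, we split
\begin{equation}\label{eq:split}
\sqrt n\,\Delta=BZS^{-1}D
=\underbrace{BZD}_{=:T_1}+\underbrace{BZ(S^{-1}-I)D}_{=:T_2}.
\end{equation}

We use three lemmas. The first reduces operator norms to fixed directions.

\begin{lem}[Gaussian testing]\label{lem:test}
Let $p\ge2$, and let $G_1,G_2\in\R^{d\times d}$ be deterministic with
$\fro{G_j}^2\le p\op{G_j}^2$ for $j=1,2$. Every random $d\times d$ matrix $Y$
satisfies
\[
\Lp{G_1YG_2}{p}\lesssim\op{G_1}\op{G_2}\sup_{|u|=|v|=1}\Lp{u^\T Yv}{p}.
\]
\end{lem}

The other two hold in both regimes.

\begin{lem}[Fixed directions]\label{lem:scalar}
Under Assumption~\ref{as:sg}, for all unit vectors $u,v$ and all $p\ge2$,
\[
\Lp{u^\T Zv}{p}\lesssim\sqrt p+\frac{\nu^3p}{\sqrt N},\qquad
\Lp{u^\T(S-I)v}{p}\lesssim\nu^2\Big(\sqrt{\frac pN}+\frac pN\Big).
\]
\end{lem}

\begin{lem}[Inverse moment]\label{lem:inv}
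Under Assumption~\ref{as:sb}, if $N\ge68d/\alpha$, then $S$ is invertible
a.s.\ and $\Lp{S^{-1}}{8}\lesssim1$.
\end{lem}

\subsection{Analysis of \texorpdfstring{$T_1$}{T1} in Frobenius Norm}

The summands of $T_1=n^{-1/2}\sum_{i,t}w_t^{(i)}(\Gamma_T^{-1}x_t^{(i)})^\T$
are martingale differences, hence orthogonal. Since $w_t$ is independent of
$x_t$,
\begin{equation}\label{eq:T1F}
\E\fro{T_1}^2=\frac1T\sum_{t=1}^T\Tr(\SW)\Tr(\Gamma_T^{-2}\Sigma_t)=n\gamma_F .
\end{equation}

\subsection{Analysis of \texorpdfstring{$T_1$}{T1} in Operator Norm}

Apply Lemmas~\ref{lem:test} and~\ref{lem:scalar} with $G_1=B$, $G_2=D$ and
$p=\deff\le2d$. By \eqref{eq:rates},
\begin{equation}\label{eq:T1op}
\Lp{T_1}{2}\le\Lp{T_1}{p}
\lesssim\sqrt{\varphi_T}\Big(\sqrt{\deff}+\frac{\nu^3d}{\sqrt N}\Big)
=\sqrt{n\gop}\,(1+\sqrt\eta).
\end{equation}

\subsection{Analysis of \texorpdfstring{$T_2$}{T2}}

Put $\e:=\nu^2\sqrt{d/N}$ and recall that $N\ge d$. The three lemmas, with
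$G_1=G_2=I$ and $p=8d$, give
\begin{equation}\label{eq:three}
\Lp{Z}{8}\lesssim\sqrt d\,(1+\nu\e),\qquad
\Lp{S-I}{8}\lesssim\e,\qquad \Lp{S^{-1}}{8}\lesssim1 .
\end{equation}
We have $\Lp{S^{-1}-I}{4}\lesssim1$ by the triangle inequality, and
$\Lp{S^{-1}-I}{4}=\Lp{S^{-1}(I-S)}{4}\lesssim\e$ by Cauchy--Schwarz. Hence
$R:=Z(S^{-1}-I)$ satisfies
\[
\Lp{R}{2}\lesssim\sqrt d\,(1+\nu\e)\min\{1,\e\}
\le2\sqrt d\,\nu\e=2\sqrt{\eta\deff}.
\]
Now $T_2=BRD$, so $\op{T_2}^2\le\varphi_T\op{R}^2$ and
\[
\fro{T_2}^2\le\min\big\{\op{B}^2\fro{D}^2,\ \fro{B}^2\op{D}^2\big\}\op{R}^2
\le\frac{2n\gamma_F}{\deff}\op{R}^2 .
\]
Therefore
\begin{equation}\label{eq:T2}
\E\fro{T_2}^2\lesssim n\eta\gamma_F,\qquad \E\op{T_2}^2\lesssim n\eta\gop .
\end{equation}
Theorems~\ref{thm:F} and~\ref{thm:op} follow from \eqref{eq:T1F},
\eqref{eq:T1op}, \eqref{eq:T2} and the triangle inequality applied to
\eqref{eq:split}. \qed

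\section{Conclusion and Future Work}\label{sec:conc}

The CLT rates for OLS, in both norms and both regimes, follow from scalar
moment estimates of order $O(d)$. Proposition~\ref{prop:lower} shows that the
resulting requirement $m\gtrsim d^2$ cannot be weakened in general when
$\deff$ and $\nu$ are bounded. We have not determined the best power of $\nu$
in $\eta$. Our argument also does not cover unstable systems observed through
$m=o(d)$ trajectories.

\appendix

\section{Supporting Proofs by Gaussian Integration}\label{app:gauss}

Let $g,g'$ be independent standard Gaussian vectors in $\R^d$, independent of
everything else. For a deterministic matrix $G$ and $p\ge2$,
\begin{equation}\label{eq:gauss}
\Lp{Gg}{p}\gtrsim\sqrt p\,\op{G},\qquad\text{and}\qquad
\Lp{Gg}{p}\le\sqrt{2p}\,\op{G}\ \text{ if }\fro{G}^2\le p\op{G}^2 .
\end{equation}
For the first bound, project $Gg$ on a top left singular vector and use
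$\Lp{g_1}{p}\asymp\sqrt p$. For the second, normalize $\op{G}=1$. Then
$\E e^{|Gg|^2/4}=\det(I-G^\T G/2)^{-1/2}\le e^{\fro{G}^2/2}\le e^{p/2}$, and
$x^p\le(2p/e)^{p/2}e^{x^2/4}$ for $x\ge0$.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We estimate $\Lp{g^\T G_1YG_2g'}{p}$ in two orders. Integrating over $g$ and
then $g'$ with $Y$ fixed, two uses of the first bound in \eqref{eq:gauss} show
that it is $\gtrsim p\Lp{G_1YG_2}{p}$. Integrating over $Y$ first shows that it
is at most
\[
\Lp{G_1^\T g}{p}\,\Lp{G_2g'}{p}\sup_{|u|=|v|=1}\Lp{u^\T Yv}{p}.
\]
By \eqref{eq:gauss}, the product of the first two factors is at most
$2p\op{G_1}\op{G_2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
\emph{One direction.} Fix a unit vector $v$. For $i\le m$ and $j\le T/k$, let
\[
\zeta_{i,j}:=\frac{1}{k\,v^\T D\Gamma_kDv}
\sum_{t=(j-1)k+1}^{jk}\ip{v}{z_t^{(i)}}^2 .
\]
There are $L:=m\lfloor T/k\rfloor\ge N/2$ of these variables. In both regimes
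$\Gamma_k\succeq\Gamma_T/4$ (see \eqref{eq:gram}), so the AM--GM inequality
gives
\[
v^\T Sv\ge\frac1{8L}\sum_{i,j}\zeta_{i,j}
\ge\frac18\prod_{i,j}\zeta_{i,j}^{1/L}.
\]
By Assumption~\ref{as:sb}, the expectation of $\zeta_{i,j}^{-\alpha/2}$ given
the earlier windows is at most
$\int_0^\infty\min\{1,c^\alpha s^{-2}\}\,ds=2c^{\alpha/2}$. Successive
conditioning yields
$\E(v^\T Sv)^{-\alpha L/2}\le8^{\alpha L/2}(2c^{\alpha/2})^L$. Since
$\alpha L/2\ge17d$,
\begin{equation}\label{eq:onedir}
\Lp{(v^\T Sv)^{-1}}{17d}\le8c\,4^{1/\alpha}.
\end{equation}

\emph{All directions.} Let $Y\succ0$ be deterministic and let $\theta$ be
uniform on the unit sphere. Evaluate
$(2\pi)^{-d/2}\int|x|^{p}e^{-x^\T Yx/2}\,dx$ by the substitution
$x=Y^{-1/2}g$, and again in polar coordinates. This gives
\[
\det(Y)^{-1/2}\,\E|Y^{-1/2}g|^{p}
=\E|g|^{p}\cdot\E_\theta(\theta^\T Y\theta)^{-(p+d)/2}.
\]
Take $p=32d$, apply \eqref{eq:gauss} to the two Gaussian moments, and use
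$\det Y\le(\Tr(Y)/d)^d$. After raising to the power $1/(2d)$, we obtain
\[
\op{Y^{-1}}^8\lesssim(\Tr(Y)/d)^{1/4}
\big(\E_\theta(\theta^\T Y\theta)^{-17d}\big)^{1/(2d)} .
\]
Now set $Y=S+\delta I$ with $\delta>0$, so that $\E\Tr(Y)/d=1+\delta$.
Cauchy--Schwarz, Jensen and \eqref{eq:onedir} give
\[
\E\op{(S+\delta I)^{-1}}^8\lesssim(1+\delta)^{1/4}
\big(\E_\theta\E(\theta^\T S\theta)^{-17d}\big)^{1/(2d)}
\lesssim(1+\delta)^{1/4}.
\]
Both claims follow by monotone convergence as $\delta\downarrow0$.
\end{proof}

\section{Supporting Proofs for Fixed Directions}\label{app:scalar}

\begin{fact}[Bernstein's inequality {\cite[Theorem 2.10]{BLM}}]\label{fact:bern}
Let $X_1,\dots,X_L$ be independent centered real random variables, each
satisfying
\begin{equation}\label{eq:cond}
\E|X|^r\le r!\,a^2\beta^{r-2}\qquad\text{for all integers }r\ge2 .
\end{equation}
Then $\Pr(|\sum_jX_j|>2a\sqrt{Lt}+\beta t)\le2e^{-t}$ for $t>0$. Integrating
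this tail gives $\Lp{\sum_jX_j}{p}\lesssim a\sqrt{Lp}+\beta p$ for $p\ge2$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
\emph{Blocks.} Partition $\{0,\dots,T\}$ into the sets
$I_b:=\{t:\lfloor t/k\rfloor=b\}$, $0\le b\le T/k$, and put $I_b:=\emptyset$
for $b<0$. Block $(i,b)$ consists of the noise vectors $w_t^{(i)}$ with
$t\in I_b$. The blocks are independent, and at most $2N$ are nonempty.

Fix $\ell,\ell'\ge0$. Suppose that each $X_{i,b}$ is centered, satisfies
\eqref{eq:cond}, and depends only on blocks $(i,b-\ell)$ and $(i,b-\ell')$.
Then
\begin{equation}\label{eq:bern}
\Big\lVert\frac1{\sqrt N}\sum_{i,b}X_{i,b}\Big\rVert_{L^p}
\lesssim a\sqrt p+\frac{\beta p}{\sqrt N}.
\end{equation}
Indeed, if $\ell=\ell'$ the terms are independent. Otherwise two terms share a
block only if their indices $b$ differ by exactly $h:=|\ell-\ell'|$. Splitting
by the parity of $\lfloor b/h\rfloor$ then gives two sums of independent terms,
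and Fact~\ref{fact:bern} applies to each.

\emph{Lags.} We suppress the index $i$ when working within one trajectory. For
$t\in I_b$, sort the noise in $z_t$ by block:
\[
\ip{v}{z_t}=\sum_{\ell\ge0}y_{t,\ell},\qquad
y_{t,\ell}:=\sum_{s\in I_{b-\ell},\ s<t}v^\T DA^{t-1-s}w_s,\qquad
V_{b,\ell}:=\frac1k\sum_{t\in I_b}y_{t,\ell}^2 .
\]
With $\sigma_\ell:=2^{2-\ell}$, we claim that
\begin{equation}\label{eq:V}
\E V_{b,\ell}\le\sigma_\ell^2,\qquad
\Lp{V_{b,\ell}}{r}\lesssim r\nu^2\sigma_\ell^2\quad(r\ge1).
\end{equation}
In regime (i) only $\ell\in\{0,1\}$ occur, and
$\E V_{b,\ell}\le T^{-1}\sum_t\E\ip{v}{z_t}^2=1$. In regime (ii), every power
of $A$ in $y_{t,\ell}$ has exponent at least $(\ell-1)_+\kappa$. So
\eqref{eq:tail} and \eqref{eq:gram} give
\[
\E y_{t,\ell}^2\le v^\T D(\Sigma_\infty-\Sigma_{(\ell-1)_+\kappa})Dv
\le4\cdot4^{-(\ell-1)_+}\le\sigma_\ell^2 .
\]
This proves the first bound in \eqref{eq:V}. By Assumption~\ref{as:sg} and
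independence, $y_{t,\ell}$ is sub-Gaussian with variance proxy
$\nu^2\E y_{t,\ell}^2$. Hence
$\Lp{y_{t,\ell}^2}{r}\lesssim r\nu^2\E y_{t,\ell}^2$, and the triangle
inequality gives the second bound.

\emph{The matrix $S$.} By polarization we may assume $u=v$. Since $z_0=0$ and
$\E S=I$,
\[
v^\T(S-I)v=\sum_{\ell,\ell'}\frac1N\sum_{i,b}
\big(U_{i,b}^{\ell,\ell'}-\E U_{i,b}^{\ell,\ell'}\big),\qquad
U_{b}^{\ell,\ell'}:=\frac1k\sum_{t\in I_b}y_{t,\ell}\,y_{t,\ell'} .
\]
We have $|U_b^{\ell,\ell'}|\le(V_{b,\ell}V_{b,\ell'})^{1/2}$. By \eqref{eq:V}
and $r^r\le e^rr!$, the centered terms satisfy \eqref{eq:cond} with
$a=\beta=C\nu^2\sigma_\ell\sigma_{\ell'}$. Apply \eqref{eq:bern} and sum over
$\ell,\ell'$, using $\sum_\ell\sigma_\ell=8$.

\emph{The matrix $Z$.} Similarly,
\[
u^\T Zv=\sum_\ell\frac{\sigma_\ell}{\sqrt N}\sum_{i,b}X_{i,b}^\ell,\qquad
X_b^\ell:=\frac1{\sigma_\ell\sqrt k}\sum_{t\in I_b}\ip{u}{\xi_t}\,y_{t,\ell}.
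\]
The variable $X:=X_b^\ell$ depends only on blocks $b$ and $b-\ell$. Put
$V:=V_{b,\ell}/\sigma_\ell^2$. Since $y_{t,\ell}$ is $\calF_t$-measurable and
$\xi_t$ is independent of $\calF_t$, we have $\E X=0$ and $\E X^2=\E V\le1$.
Successive conditioning also gives
$\E e^{2\lambda X-2\lambda^2\nu^2V}\le1$ for all $\lambda\in\R$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:mgf}
\E e^{\lambda X}\le\big(\E e^{2\lambda^2\nu^2V}\big)^{1/2}.
\end{equation}
By \eqref{eq:V}, the right side is at most $2$ when
$|\lambda|\le1/(C\nu^2)$. Hence $\Lp{X}{r}\lesssim r\nu^2$ for all $r\ge1$.
For integers $r\ge3$, H\"older's inequality and $2r-3\le3(r-2)$ now give
\[
\E|X|^r\le(\E X^2)^{3/4}\big(\E|X|^{4r-6}\big)^{1/4}
\le(Cr\nu^2)^{r-3/2}\le r!\,(C'\nu^3)^{r-2}.
\]
So \eqref{eq:cond} holds with $a=1$ and $\beta=C'\nu^3$. Apply \eqref{eq:bern}
and sum over $\ell$.
\end{proof}

\section{Supporting Proofs for the Lower Bound}\label{app:lower}

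Gaussian noise satisfies Assumption~\ref{as:sg} with $\nu=1$. Its whitened
coordinates are independent, so it satisfies \cite[Assumption 2.3]{ZT}. It also
satisfies Assumption~\ref{as:sb} with $(c,\alpha)=(e,1/2)$ (cf.~\cite{TFS}).
To see this, condition on the past. The window average divided by
$v^\T\Gamma_kv$ is then $|y|^2$, where $y$ is a Gaussian vector whose
covariance $Q$ has trace one. Thus
\[
\Pr(|y|^2\le\e)\le e^{1/2}\,\E e^{-|y|^2/(2\e)}
\le e^{1/2}\det(I+Q/\e)^{-1/2}\le(e\e)^{1/2}.
\]
All constants in this appendix are therefore absolute.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{The systems.} Let $d$ be even, let $\tau$ be a positive multiple of $8$,
and let $T\ge\tau$. Let $\Pi$ be the permutation matrix that swaps coordinates
$2j-1$ and $2j$ for every $j$. Set
\[
\rho:=2^{-1/\tau},\quad P:=\mathrm{diag}(d^{1/2},d^{-1/2},1,\dots,1),\quad
A:=\rho P\Pi P^{-1},\quad w_t\sim\mathsf N(0,P^2).
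\]
Then $\Sigma_t=s_tP^2$ and $\Gamma_T=\bar sP^2$, where
$s_t:=(1-\rho^{2t})/(1-\rho^2)$ and $\bar s:=T^{-1}\sum_{t=1}^Ts_t$. We have
$s_t\asymp\tau$ for $t\ge\tau/2$, and $\bar s\asymp\tau$. Since
$\op{P^{\pm2}}=d$ and $\Tr(P^{\pm2})\le2d$,
\[
\deff\le4,\qquad \gamma_F\asymp\gop\asymp\frac{d^2}{n\bar s},\qquad
\Delta_{12}=\frac{d}{\sqrt{n\bar s}}\,(ZS^{-1})_{12}.
\]

\emph{The bias.} Put $K:=n/\tau$ and assume $K\ge Cd$. The recursion
$z_{t+1}=\rho\Pi z_t+\bar s^{-1/2}\xi_t$ does not involve $P$. We may therefore
estimate $Z$ and $S$ using the system with $P=I$, for which $M=H=1$ and
$\kappa=\tau$. So \eqref{eq:three} holds with $N=K$. From $\E Z=0$, the
identity $S^{-1}=2I-S+(S-I)^2S^{-1}$ and H\"older's inequality, we get
\begin{equation}\label{eq:bias}
\op{\E[ZS^{-1}]+\E[ZS]}\lesssim d^{3/2}/K .
\end{equation}
A term of $Z$ contributes to $\E[ZS]$ only when paired with a later term of $S$
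from the same trajectory. For $j\ge1$,
\[
\E[\xi_tz_{t+j}^\T]=\bar s^{-1/2}(\rho\Pi)^{j-1},\qquad
\E[z_tz_{t+j}^\T]=(s_t/\bar s)(\rho\Pi)^j .
\]
Call these matrices $G$ and $F$. The Gaussian fourth-moment formula gives
$\E[\xi_tz_t^\T z_{t+j}z_{t+j}^\T]=GF+\Tr(F)G$. Since $\Pi^2=I$ and
$\Tr(\Pi)=0$,
\[
\E[ZS]=\frac{m}{(n\bar s)^{3/2}}\sum_{t,j\ge1,\ t+j\le T}
s_t\,\rho^{2j-1}\big(1+d\,\mathbf 1\{j\text{ even}\}\big)\,\Pi .
\]
Keeping only $T/2\le t\le3T/4$ and even $j\le\tau/4$ shows that
$\E[ZS]_{12}\gtrsim d/\sqrt K$. This dominates the error in \eqref{eq:bias}
when $K\ge Cd$ with $C$ large. Consequently
\begin{equation}\label{eq:lower}
\E\fro{\Delta}^2\ge\E\op{\Delta}^2\ge(\E\Delta_{12})^2
\gtrsim\frac{d^2}{K}\,\gamma_F\asymp\frac{d^2}{K}\,\gop .
\end{equation}
Taking $T=\tau$, so that $K=m$, proves (a).

\emph{The counterexample.} Take $m=1$, $K=\lceil d^{3/2}\rceil$ and $T=K\tau$.
The matrix $A$ is $(d,\rho)$-strictly-stable, and
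\[
\varphi_\infty=d^2(1-\rho^2),\qquad H=d^4,\qquad
\kappa\asymp\tau\log d,\qquad J\asymp d^2\sqrt\tau .
\]
Fix $d$ large and let $\tau\to\infty$. The hypotheses $T\ge\kappa$ and
$T\gtrsim\max\{\kappa,J\}d$ then hold. For fixed $d$, the rate $\gamma_F$ has
order $\tau^{-2}$, while the printed remainder $\varphi_\infty J/T^2$ has order
$\tau^{-5/2}$. Moreover $\mathcal E=o(\gamma_F)$ by \eqref{eq:E}. For large
$\tau$, the printed statements (with $q=1$) would thus give
$\E\fro{\Delta}^2\lesssim\gamma_F$ and
$\E\op{\Delta}^2\lesssim\log^2(d)\,\gamma_F$. By \eqref{eq:lower}, both
expectations are $\gtrsim\sqrt d\,\gamma_F$. For large $d$ this contradicts
each statement, which proves (b).
\end{proof}

\end{document}
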